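\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xh}{\hat{x}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
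\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Agnostic Learners for Halfspaces:\\ Every Marginal on $\R^d$ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a subexponential-time agnostic learner for halfspaces over $\R^d$ that makes no assumption on the distribution. For every fixed $\gamma>0$, it achieves error $(1+\gamma)\opt+\eps$ in time $2^{\Ot(d^{64/65})}\poly(1/\eps)$. In particular, it achieves error $\opt+\eps$ for every fixed $\eps$. The running time, counted in operations on real numbers, does not depend on a margin, on the tails of the marginal, or on the precision of the examples or weights. The same guarantee holds for arbitrary functions of a fixed number of halfspaces. To our knowledge, no $2^{o(d)}$-time algorithm over $\R^d$ was known for any constant approximation ratio. Even on the Boolean cube, the best published bound is $2^{O(d/\log\log d)}$.

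Universal tester-learners check that the marginal is anti-concentrated and reject when the check fails. We show that anti-concentration along the unknown optimal direction can instead be \emph{enforced} on any marginal, by conditioning on $\Ot(d^{64/65})$ bits of information. The proof combines a conditional central limit theorem with a decoding lemma that handles an unbounded number of scales in one step.
\end{abstract}

\section{Introduction}

In agnostic learning \cite{KSS94}, a learner receives examples with arbitrary labels and must predict almost as well as the best concept in a class $\C$. For halfspaces over $\R^d$, exhaustive search does this in time $2^{O(d)}$ at any fixed accuracy. Known faster algorithms need the marginal to be well behaved.

Testable learning \cite{RV23} lets an algorithm verify what it needs and reject the data otherwise. Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23} asked for \emph{universal} tester-learners, which must accept a whole family of marginals. They gave one for halfspaces, with error $O(\opt)+\eps$, for a family that contains all isotropic strongly log-concave distributions. Their work shows how little the learner needs: its central test only checks that linear forms are weakly anti-concentrated on a certain conditional distribution.

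This suggests a different response to a failed test. Rather than reject, the algorithm could condition the distribution further, until anti-concentration holds. If the total amount of conditioning is small, the result is a learner that is universal in the strongest sense, since it accepts every marginal. Can this be done with $o(d)$ bits of conditioning?

We show that it can. For the family of all marginals, universally testable learning becomes the following classical problem.

\begin{definition}[Distribution-Free Agnostic Learning]\label{def:learning}
Let $\C$ be a class of functions from $\R^d$ to $\{\pm1\}$. An algorithm learns $\C$ up to error $\psi(\opt)+\eps$ with failure probability $\tau$ if the following holds for \emph{every} distribution $D$ on $\R^d\times\{\pm1\}$. Given independent samples from $D$, with probability at least $1-\tau$ it outputs a hypothesis $h$, not necessarily in $\C$, such that
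\[
\pr_D[h(x)\ne y]\le\psi(\opt)+\eps,\qquad\text{where }\opt=\inf_{f\in\C}\pr_D[f(x)\neq y].
\]
\end{definition}

\begin{theorem}[Agnostic Learner for Halfspaces; see Theorem \ref{thm:main}]
For every fixed $\gamma>0$, halfspaces over $\R^d$ can be learned up to error $(1+\gamma)\opt+\eps$, under every distribution, with time and sample complexity $2^{\Ot(d^{64/65})}\poly(1/\eps)$.
\end{theorem}

The halfspaces need not pass through the origin, and their weights are arbitrary. The method extends to several halfspaces. For intersections of two halfspaces, even the noise-free problem had no $2^{o(d)}$-time algorithm until recently \cite{APS26}.

\begin{theorem}[Agnostic Learner for Functions of Halfspaces; see Theorem \ref{thm:main}]
For every fixed $k$, the same guarantee holds for the class of all Boolean functions of $k$ halfspaces over $\R^d$.
\end{theorem}

\paragraph{Technical Overview}
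Let $\ell(x)=\inn{w,x}$ define the optimal halfspace. If $\ell$ is anti-concentrated relative to its second moment, then after whitening most points have margin $\Omega(1/\sqrt d)$, and the halfspace is close to a polynomial of degree $O(\sqrt d)$. It therefore suffices to write the marginal as a mixture of pieces on which $\ell$ is anti-concentrated or has nearly constant sign. The pieces must have mass $2^{-o(d)}$, and an algorithm that does not know $w$ must be able to guess them with probability $2^{-o(d)}$.

We describe such a mixture as a protocol. The learner asks questions about a hidden random example, and a helper who knows $w$ gives hints. Both are charged by the information they carry. The actual algorithm guesses the hints.

\emph{A single scale.} Suppose the hidden example is observed through a weak Gaussian channel. Shifting the observation by $\lambda w$ tilts the posterior by $e^{\lambda\ell}$. Since the observation is already noisy, the helper can simulate this shift cheaply. If the shift changes the average posterior covariance, the learner can extract a direction correlated with $w$, and this can happen only a limited number of times. If it does not, and the channel reveals little about $\ell$, then all small tilts of $\ell$ have nearly the same variance. This forces $\ell$ to be nearly Gaussian. At cost $\Ot(d^{6/7})$ we thus either obtain anti-concentration or shrink the variance of $\ell$. The same argument flags rare points of margin $1/\sqrt n$ at cost $\Ot(n^{6/7})$.

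\emph{Many scales.} Over $\R^d$ this is not enough, because the variance can shrink any number of times. Think of independent coordinates whose magnitudes are spread over a huge number of scales. Even after a Forster transform, the top scale of $\ell$ may be carried by a $1/d$ fraction of the points, and removing them exposes another such scale. Paying just one bit per scale already costs $d$ bits.

We therefore treat all at once the set $H$ on which $|\ell|$ is largest, of mass $q=d^{-8/65}$. Naming its members in a sample costs about $qd$ and settles a $q$ fraction of the points, which again gives total cost $d$. The saving comes from a dichotomy proved by semidefinite duality.
\begin{itemize}
\item In the first case, some linear form singles out a sizable set in which $H$ is unusually dense. We flag that set cheaply and pay $qd$ only when the flag is raised.
\item In the second case, $H$ has a small core outside of which it carries very little variance in every direction. The helper names only the core. We show that all weight vectors consistent with this core lie near one low-dimensional subspace. The error is measured at the \emph{lowest} scale of $H$, however many scales lie above it.
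\end{itemize}

\paragraph{Related Work}
Distribution-free agnostic learning of halfspaces requires superpolynomial time under average-case or lattice assumptions, even with a constant approximation ratio \cite{Dan16,Tie23}. Polynomial regression learns disjunctions in time $2^{\Ot(\sqrt d)}$ \cite{KKMS08}, and kernel methods learn halfspaces of margin $\rho$ in time $2^{\Ot(1/\rho)}$ \cite{SSS11}. These methods do not cover general halfspaces, some of which have approximate degree $\Omega(d)$ \cite{She13,KT14}.

Two recent papers are closest to ours. Alman, Patel and Servedio \cite{APS26} learn functions of $k$ halfspaces over $\R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$ when the labels are noise-free. They use a Forster transform to find one region on which the halfspaces are nearly constant. With adversarial labels that region may contain only noise, so we must account for almost all of the mass. The paper \cite{Sub26} gives an agnostic learner on the Boolean cube with running time $2^{O(d/\log\log d)}$. It allows many more halfspaces and a much smaller excess error than we do. Our result holds on all of $\R^d$ and saves a power of $d$ in the exponent.

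Several of our tools come from earlier work. Decomposing a measure through a Gaussian channel is Eldan's stochastic localization \cite{Eld13,Eld20}, in the form given by \cite{EM22}. Reweightings of sublinear information cost appear in \cite{BKS17}, and the disjointness protocol of \cite{BFS86} is a model for our protocols. Forster decompositions \cite{For02} were used to remove bit complexity from halfspace learning in \cite{DKT21,DTK23}. The idea that outliers of small spectral weight can be tolerated in regression appears in \cite{CKMY21}. Our final reductions follow the link between refutation and learning \cite{Vad17,KL18} and agnostic boosting \cite{KK09,Fel10}.

\paragraph{Limitations}
We have not optimized the exponent $64/65$, and it remains open whether $2^{\Ot(\sqrt d)}$ is achievable over $\R^d$. The parameters $k$ and $\gamma$ are constants, and we do not track the dependence on them. We count operations on real numbers and do not give a rounding analysis.

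\section{Preliminaries}

\paragraph{Notation and Terminology}
Let $\C_k$ be the class of functions $G(h^{(1)},\dots,h^{(k)})$, where the $h^{(j)}$ are halfspaces and $G:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. By appending a constant coordinate, we assume that examples are nonzero and halfspaces are origin-centered. On a finite point set we may also assume, after a small shift of the thresholds, that no point lies on a boundary.

Arithmetic, comparisons, elementary functions, spectral decompositions, and uniform or Gaussian random numbers are primitive operations. Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\lambda_j(M)$ for the $j$th largest eigenvalue (zero if $j$ exceeds the dimension). We use the standard matrix Hoeffding and Chernoff bounds \cite{Tro12}.

We fix a constant $\delta\in(0,1/8]$, which will depend only on $k$ and $\gamma$. The notation $O(\cdot)$ hides dependence on these constants, $\Ot(\cdot)$ also hides powers of $\log d$, and $d$ is assumed to be sufficiently large.

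\paragraph{Protocols and Solved States}
Fix points $x_1,\dots,x_N\in\R^d$ and a halfspace with values $h_1,\dots,h_N$ on them.

\begin{definition}[Protocols]\label{def:protocol}
The \emph{learner} knows the points. The \emph{helper} knows the points and the halfspace. A random index $\iota\in[N]$ is hidden from both. The \emph{state} $\mu$ is the conditional law of $\iota$ given the public transcript. There are two kinds of moves.
\begin{enumerate}[label=(\alph*)]
\item (Question.) The learner specifies a randomized function of $\iota$, whose value is made public. The cost is the mutual information between $\iota\sim\mu$ and that value.
\item (Hint.) The learner specifies a reference distribution $Q$ that it can sample. The helper chooses a distribution $P$ and publishes a draw from it. The cost is $\KL(P\|Q)$.
\end{enumerate}
Each move is charged one further unit. The learner's work per move, including the update of $\mu$, must be at most $\poly(N)\,2^{\Ot(d^{64/65})}$. The helper is computationally unbounded.
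\end{definition}

A batch of public coins is a hint with $P=Q$. Choosing among $M$ options costs $O(1+\log M)$, so the helper can tell the learner which step to take next at constant cost. Hints do not change the state. The states form a martingale: any later state $\mu'$ satisfies $\ex\mu'=\mu$.

\begin{definition}[Presentations and Solved States]\label{def:solved}
A \emph{presentation} consists of vectors $\xh_i\in\R^r$ with $r\le d$, known to the learner, and a vector $w$, known to the helper. We require that $\ell_i=\inn{w,\xh_i}$ satisfies $h_i\ell_i>0$ on the support of $\mu$. The state is \emph{solved} if at least one of the following holds.
\begin{enumerate}[label=(S\arabic*)]
\item $h$ is constant outside a set of $\mu$-mass at most $\delta$.
\item $\mu(\ell^2\le\delta^4\,\ex_\mu\ell^2)\le\delta$.
\end{enumerate}
\end{definition}

\begin{proposition}[Unsolved States]\label{prop:unsolved}
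Let $\mu$ be unsolved and $\sigma^2=\var_\mu\ell$. Then $\ex_\mu\ell^2\le2\sigma^2/\delta$, and $\ell$ lies in some interval of length $\delta\sigma$ with probability more than $\delta$.
\end{proposition}
\begin{proof}
If $\sigma^2\le\delta(\ex_\mu\ell)^2$, then (S1) holds by Chebyshev's inequality. This gives the first claim. The interval in (S2) then has length at most $2\sqrt2\,\delta^{3/2}\sigma\le\delta\sigma$.
\end{proof}

The next statement follows from the algorithmic Forster transform. Its proof is in Appendix \ref{app:technical}.

\begin{proposition}[Forster Step]\label{prop:forster}
From any state, at expected cost $O(\log d)$, one can reach a state $\mu$ with a presentation by unit vectors in $\R^r$ such that
\begin{equation}\label{eq:forster}
\tfrac13\Id\preceq r\,\ex_\mu[\xh\xh^T]\preceq2\,\Id.
\end{equation}
\end{proposition}

\section{Universal Protocols}

This section builds the components of our learner. Each of them works for an arbitrary finite point set.

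\subsection{Enforcing Anti-Concentration at a Single Scale}

We prove two lemmas. The first says that rare points of large margin can be flagged at a cost sublinear in the squared inverse margin.

\begin{lemma}[Flagging]\label{lem:flag}
Suppose \eqref{eq:forster} holds for unit vectors $\xh_i$. Let $1\le n\le\poly(d)$ be public, and let the helper know a vector $v$ with $\norm v^2\le n$. There is a protocol of expected cost $\Ot(n^{6/7})$, at the end of which the helper may raise a flag, such that
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\pr[\text{flag}]\le\Ot(n/r)$;
\item $\pr[\,|\inn{v,\xh_\iota}|\ge1\text{ and no flag}\,]\le d^{-10}$.
\end{enumerate}
\end{lemma}

The second settles all points whose values lie within a polynomial factor of the largest one.

\begin{lemma}[Polynomial Range]\label{lem:range}
Suppose a presentation has $|\ell|\le d^4$ on the support of $\mu$. There is a protocol of expected cost $\Ot(d^{6/7})$ such that
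\[
\pr[\,|\ell_\iota|\ge1\text{ and the final state is unsolved}\,]\le d^{-11}.
\]
\end{lemma}

Both protocols run in the following setting. The learner holds vectors $z_i$, of dimension at most $d$. Their squared diameter on the support of $\mu$ is initially at most a public number $n$, where $1\le n\le\poly(d)$. The helper holds a vector $u$ with $\norm u\le1$. We study a function $\ell_i=\inn{u,z_i}+\text{const}$ and write $\sigma^2=\var_\mu\ell$. Let $\eta\le1/256$ be a constant, to be fixed in Lemma \ref{lem:clt}, and set
\[
t=n^{-1/7},\qquad L=\frac1{\eta t}.
\]

A \emph{blur} is the question whose answer is $(s,\theta_s)$, where $s$ is uniform in $[t/2,t]$ and $\theta_s=sz_\iota+\sqrt s\,g$ for a standard Gaussian vector $g$. Its information cost is at most $\frac t2\tr\cov_\mu(z)$. The state after the answer $(s,\theta)$ is
\[
\mu_{s,\theta}(i)\propto\mu(i)\exp\bigl(\inn{\theta,z_i}-s\norm{z_i}^2/2\bigr).
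\]
Let $\Sigma(s,\theta)$ be the covariance of $z$ under this measure, and write $\mu_s=\mu_{s,\theta_s}$. Note that replacing $\theta$ by $\theta+\lambda u$ tilts the measure by $e^{\lambda\ell}$.

We can couple all times $s$ by writing the noise as a Brownian motion. The basic identity of stochastic localization \cite{Eld13,EM22} then gives a Brownian motion $W$ such that, for every $f:[N]\to\R$,
\begin{equation}\label{eq:localization}
d\,\ex_{\mu_s}f=\inn{\cov_{\mu_s}(f,z),\,dW_s}.
\end{equation}

We truncate covariances using $\chi(\Sigma)=L\Sigma(L\,\Id+\Sigma)^{-1}$. This map is operator monotone and satisfies $0\preceq\chi(\Sigma)\preceq\Sigma$ and $\norm{\chi(\Sigma)}\le L$. Define
\[
S(v)=\ex_{s,\theta_s}\bigl[\chi(\Sigma(s,\theta_s+v))\bigr].
\]
We call the state \emph{flat} if $\norm{S(\lambda u)-S(0)}\le\eta$ for all $|\lambda|\le1$. A state that is not flat reveals a direction correlated with $u$.

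\begin{lemma}[Pinning]\label{lem:pin}
Whenever the state is not flat, the parties can perform a step, called a \emph{pin}, that asks one question and changes $z$ and $u$ without changing $\ell$ or increasing $\norm u$. In any sequence of pins and blurs, the pins have total expected cost $\Ot(n^{6/7})$, and each blur costs $O(n^{6/7})$.
\end{lemma}

\begin{proof}
Suppose $\norm{S(\lambda u)-S(0)}>\eta$ with $|\lambda|\le1$. A pin has three steps.

\emph{Step 1: a direction whose variance changes.} The learner publicly draws $s$ and a fresh index $i\sim\mu$. The helper sends $\xi\sim\Nor(\lambda u,s\,\Id)$ against the reference $\Nor(0,s\,\Id)$, with divergence at most $1/t$. The matrix $\chi(\Sigma(s,sz_i+\xi))$ has mean $S(\lambda u)$ and norm at most $L$. The learner can draw such estimates of $S(0)$ unaided.

By matrix Hoeffding, $O(L^2\log d)$ samples estimate $S(\lambda u)-S(0)$ to within $\eta/4$ with probability at least $1/2$. In that case a unit eigenvector $e$ of the estimate with largest absolute eigenvalue satisfies
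\begin{equation}\label{eq:e}
\bigl|e^T(S(\lambda u)-S(0))e\bigr|\ge\eta/2.
\end{equation}
The parties repeat until the helper confirms \eqref{eq:e}. The expected cost is $\Ot(t^{-3})$.

\emph{Step 2: a direction correlated with $u$.} Define
\[
F(v)=\ex_{s,i,g}\Bigl[e^T\chi\bigl(\Sigma(s,\,sz_i+v+\sqrt{s-t/4}\,g)\bigr)e\Bigr],
\]
so that $e^TS(v)e=\ex_gF(v+\sqrt{t/4}\,g)$. By Gaussian integration by parts, $\nabla F(v)$ is given by the same expectation with an extra factor $g/\sqrt{s-t/4}$. Hence $\norm{\nabla F}\le2L/\sqrt t$. Moreover, with one batch of $\poly(d)$ public samples the learner can estimate $\nabla F(v)$ to within $\eta/8$, with probability at least $1/2$.

By \eqref{eq:e} and the mean value theorem, there is $|\lambda'|\le1$ such that $v\sim\Nor(\lambda'u,\frac t4\Id)$ has $\ex|\inn{\nabla F(v),u}|\ge\eta/2$. Thus $|\inn{\nabla F(v),u}|\ge\eta/4$ with probability at least $\eta\sqrt t/(8L)=\Omega(t^{3/2})$. The helper sends such vectors $v$ against the reference $\Nor(0,\frac t4\Id)$, at cost $O(1/t)$ each. It stops when the unit vector $a$ along the estimated gradient satisfies
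\[
|\inn{a,u}|\ge\frac{\eta/8}{3L/\sqrt t}=\Omega(t^{3/2}).
\]
The expected cost is $O(t^{-5/2})$.

\emph{Step 3: stretching.} The learner asks for $\lfloor\inn{a,z_\iota}\rfloor$. The parties then update
\[
z_i\leftarrow z_i+\inn{a,z_i}a,\qquad u\leftarrow u-\tfrac12\inn{a,u}a.
\]
This preserves $\inn{u,z_i}$ and decreases $\norm u^2$ by $\frac34\inn{a,u}^2=\Omega(t^3)$. On the new support, $\inn{a,z}$ varied by at most $1$ before the update, so the squared diameter grows by at most $3$.

It follows that there are $O(t^{-3})=O(n^{3/7})$ pins and that the squared diameter stays $O(n)$. So the question in Step 3 costs $O(\log d)$, all pins together cost $\Ot(t^{-6})$, and a blur costs $O(tn)$.
\end{proof}

We next draw two consequences of flatness. We measure tails by
\[
B(\mu,\lambda)=\bigl(\ex_\mu e^{\lambda\ell}\cdot\ex_\mu e^{-\lambda\ell}\bigr)^{-1}\in(0,1].
\]
This is a log-convex function of $\mu$, and hence a submartingale in any protocol.

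\begin{lemma}[Flatness Gives Light Tails]\label{lem:tails}
Let $\mu$ be flat, let $0<\lambda_0\le1$, and suppose $\lambda_0^2(\sigma^2+\eta)\le1/128$. Then after a blur, $B(\mu_s,\lambda_0)\ge1/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\nu$ be the tilt of $\mu_s$ by $e^{\lambda\ell}$, and put
\[
B_s(\lambda)=B(\mu_s,\lambda),\qquad v_s(\lambda)=\ex_\nu z-\ex_{\mu_s}z,\qquad a=a_s(\lambda)=\sqrt{B_s(\lambda)}\,v_s(\lambda).
\]
Below, $\ex$ averages over the blur and over $\lambda$ uniform in $[-\lambda_0,\lambda_0]$. We need three facts about $a$.

First, $\ex_\nu[(d\mu_s/d\nu)^2]=1/B_s(\lambda)$. Applying Cauchy--Schwarz to $\ex_\nu[\frac{d\mu_s}{d\nu}\inn{e,z-\ex_\nu z}]$ for each vector $e$ gives
\begin{equation}\label{eq:rankone}
\Sigma(s,\theta_s+\lambda u)\succeq aa^T.
\end{equation}

Second, by \eqref{eq:localization}, the process $Z_s=\ex_{\mu_s}e^{\lambda\ell}$ satisfies $dZ_s=Z_s\inn{v_s(\lambda),dW_s}$. By It\^o's formula, $B_s(\lambda)$ has drift
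\[
\tfrac12B_s(\lambda)\bigl(\norm{v_s(\lambda)}^2+\norm{v_s(-\lambda)}^2+\norm{v_s(\lambda)+v_s(-\lambda)}^2\bigr)\ge\tfrac12\bigl(\norm{a_s(\lambda)}^2+\norm{a_s(-\lambda)}^2\bigr).
\]
Since $0<B_s\le1$, integrating over $[t/2,t]$ gives $\ex\norm a^2\le2/t\le L$.

Third, for $\lambda>0$, differentiation gives
\[
\inn{a_s(\lambda),u}-\inn{a_s(-\lambda),u}=-2\,\partial_\lambda\sqrt{B_s(\lambda)}.
\]
Since $B_s(0)=1$, we obtain $\ex|\inn{a,u}|\ge\ex\bigl[1-\sqrt{B_s(\lambda_0)}\bigr]/\lambda_0$.

Now $u^TS(0)u\le\ex\var_{\mu_s}\ell\le\sigma^2$. By flatness, \eqref{eq:rankone}, monotonicity of $\chi$, and Cauchy--Schwarz,
\[
\sigma^2+\eta\ \ge\ \ex\bigl[u^TS(\lambda u)u\bigr]\ \ge\ \ex\frac{L\inn{a,u}^2}{L+\norm a^2}\ \ge\ \frac{L\,(\ex|\inn{a,u}|)^2}{L+\ex\norm a^2}\ \ge\ \frac{\bigl(\ex[1-\sqrt{B_s(\lambda_0)}]\bigr)^2}{2\lambda_0^2}.
\]
Thus $\ex[1-\sqrt{B_s(\lambda_0)}]\le1/8$. By Markov's inequality, $\sqrt{B_s(\lambda_0)}\ge3/4$ with probability at least $1/2$.
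\end{proof}

\begin{lemma}[Flatness Gives Anti-Concentration]\label{lem:clt}
The following holds if $\eta$ is small enough in terms of $\delta$. Let $\lambda_0=1/48$. Suppose that $\mu$ is flat, $1/2\le\sigma\le4$, and $B(\mu,\lambda_0)\ge1/4$. Suppose also that the answer to a blur has mutual information at most $\eta$ with $\lfloor\ell_\iota/\eta\rfloor$. Then $\ell$ lies in any given interval of length $\delta\sigma$ with probability at most $\delta$.
\end{lemma}

\begin{proof}
Take any sequence of instances that satisfy the hypotheses with $\eta\to0$. Center $\ell$, and pass to a subsequence on which $\sigma\to\sigma_*$. We show that $\ell$ converges in law to $\Nor(0,\sigma_*^2)$. The distribution functions then converge uniformly. An interval of length $\delta\sigma_*$ has Gaussian mass less than $\delta/2$, so there can be no sequence of counterexamples.

By Jensen's inequality and the bound on $B$, we have $1\le\ex_\mu e^{\pm\lambda_0\ell}\le4$. Let $|\lambda|\le\lambda_0/5$. All estimates below are uniform in this range. The functions $f_j=\ell^je^{\lambda\ell}$, for $j=0,1,2$, have uniformly bounded fourth moments under $\mu$. Put $A_j(s)=\ex_{\mu_s}f_j$.

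Each $f_j$ is within $o(1)$ in $L^1(\mu)$ of a function bounded by $\eta^{-1/4}$ that depends only on the discretized value of $\ell$. By Pinsker's inequality, a blur changes the law of that value by at most $\sqrt\eta$ in expected total variation. Since $\ex\mu_s=\mu$, it follows that $\ex|A_j(s)-A_j(0)|\to0$.

Write $\Sigma=\Sigma(s,\theta_s+\lambda u)$, and let $V(\lambda)$ be the variance of $\ell$ under the tilt of $\mu$ by $e^{\lambda\ell}$. Since $A_0(0)\ge1$,
\[
u^T\Sigma u=\frac{A_2(s)}{A_0(s)}-\frac{A_1(s)^2}{A_0(s)^2}=V(\lambda)+o(1)\quad\text{in probability.}
\]
Also $u^T\Sigma u\le A_2(s)\,\ex_{\mu_s}e^{-\lambda\ell}$, which has bounded second moment by Cauchy--Schwarz and Jensen. So $u^T\Sigma u$ is uniformly integrable.

We next show that the truncation $\chi$ has no effect in the limit. We have
\[
0\le u^T(\Sigma-\chi(\Sigma))u\le\frac{\norm{\Sigma u}^2}L,\qquad
\Sigma u=\frac{\cov_{\mu_s}(f_1,z)}{A_0(s)}-\frac{A_1(s)\cov_{\mu_s}(f_0,z)}{A_0(s)^2}.
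\]
By \eqref{eq:localization} and It\^o's isometry, $\ex\norm{\cov_{\mu_s}(f_j,z)}^2\le\frac2t\var_\mu f_j$ for $s$ uniform in $[t/2,t]$. Hence $t\norm{\Sigma u}^2$ is bounded in probability, and $\norm{\Sigma u}^2/L=\eta t\norm{\Sigma u}^2\to0$ in probability. By uniform integrability, $u^TS(\lambda u)u=V(\lambda)+o(1)$.

Flatness now gives $V(\lambda)=V(0)+o(1)$. Since $V$ is the second derivative of $\log\ex_\mu e^{\lambda\ell}$, we conclude that $\ex_\mu e^{\lambda\ell}\to e^{\sigma_*^2\lambda^2/2}$ for $|\lambda|\le\lambda_0/5$. Convergence of moment generating functions near zero implies convergence in law \cite{Cur42}.
\end{proof}

We fix $\eta$ accordingly and prove the two main lemmas.

\begin{proof}[Proof of Lemma \ref{lem:flag}]
Let $\rho=11\log d$, $z_i=\rho\sqrt n\,\xh_i$ and $u=v/\sqrt n$. In this proof, $\ell=\inn{u,z}=\rho\inn{v,\xh}$. We use the setting above with squared diameter $4\rho^2n$. The parties repeat the following steps.
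\begin{enumerate}
\item If $\ex_\mu\ell^2>1/256$, \textbf{flag} and stop.
\item Otherwise, if $B(\mu,1)\ge1/2$, \textbf{stop} without a flag.
\item Otherwise, pin if the state is not flat, and blur if it is.
\end{enumerate}
By Lemma \ref{lem:tails}, each blur is the last with probability at least $1/2$. Lemma \ref{lem:pin} then gives the cost.

The quantity $\ex_\mu\ell^2$ is a martingale with initial value at most $2\rho^2n/r$, which proves (a). In a final state without a flag we have $|\ex_\mu\ell|\le1/16$, so Jensen's inequality and $B\ge1/2$ give $\ex_\mu e^{\pm\ell}\le2e^{1/16}\le3$. Hence $\mu(|\ell|\ge\rho)\le6e^{-\rho}\le d^{-10}$, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:range}]
We describe one round, starting from an unsolved state. For this round, rescale $w$ so that $\sigma=1$. With $\Sigma=\cov_\mu(\xh)$, take $z_i=\Sigma^{-1/2}(\xh_i-\ex_\mu\xh)$ on the range of $\Sigma$, and $u=\Sigma^{1/2}w$. The learner asks whether $\norm{z_\iota}^2\le100d$. If not, which has probability at most $1/100$, the round ends. Otherwise the parties set $n=400d$ and repeat the following steps.
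\begin{enumerate}
\item If the state is solved, or $\sigma\le1/2$, or $\sigma\ge4$, \textbf{end} the round.
\item Otherwise, pin if the state is not flat, and blur if it is.
\end{enumerate}

We count the blurs, with $\lambda_0=1/48$. First consider a blur made when $B(\mu,\lambda_0)<1/4$. By Lemma \ref{lem:tails}, it raises $B$ to at least $1/2$ with probability at least $1/2$. Since $1-B$ is a nonnegative supermartingale, $B$ then stays at least $1/4$ for the rest of the round with probability at least $1/3$. So there are at most $6$ such blurs in expectation.

Now consider a blur made when $B(\mu,\lambda_0)\ge1/4$. The state is unsolved, so by Proposition \ref{prop:unsolved} and Lemma \ref{lem:clt}, the blur carries more than $\eta$ information about $\lfloor\ell_\iota/\eta\rfloor$. This variable has entropy $O(\log d)$, so there are $O(\log d)$ such blurs in expectation. The round therefore has expected cost $\Ot(d^{6/7})$.

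Let $\sigma'$ be the standard deviation at the end of the round. Since $\ex\sigma'^2\le1$,
\[
\ex[\sigma'\ind\{\text{unsolved}\}]\le\tfrac1{10}+\tfrac12+\tfrac14=0.85.
\]
The three terms correspond to large $\norm{z_\iota}$, to $\sigma'\le1/2$, and to $\sigma'\ge4$.

Run $O(\log d)$ rounds, stopping early at a solved state. In the original scaling, the final state satisfies $\ex[\sigma\ind\{\text{unsolved}\}]\le d^{-12}$. By Proposition \ref{prop:unsolved}, an unsolved state has $\mu(|\ell|\ge1)\le\ex_\mu|\ell|\le\sigma\sqrt{2/\delta}$. The claim follows.
\end{proof}

\subsection{Handling Many Scales at Once}

We now remove the upper bound on $|\ell|$. We first observe that it is enough to know a low-dimensional subspace near $w$.

\begin{lemma}[Using a Nearby Subspace]\label{lem:subspace}
Consider a presentation by unit vectors. Suppose the learner knows a subspace $U$ of dimension at most $m$ with $\dist(w,U)\le d^2$. From any state, there is a protocol of expected cost $\Ot(m+d^{6/7})$ such that
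\[
\pr[\,|\ell_\iota|\ge1\text{ and the final state is unsolved}\,]\le d^{-10}.
\]
\end{lemma}

\begin{proof}
We may assume $m\le d$. Let $p_i$ be the projection of $\xh_i$ onto $U$, so that $|\ell_i-\inn{w,p_i}|\le d^2$. Draw a public sample of $d^{14}$ indices from $\mu$. The helper sends two sample compressions \cite{LW86}, at total cost $\Ot(m)$.

First, among the sampled $p_i$ with $|\inn{w,p_i}|\le d^2$, it names a basis of their span that has maximum volume. Let $\Pi$ be the set of combinations of this basis with coefficients in $[-1,1]$. By Cramer's rule, $\Pi$ contains all of these sampled points. Moreover, every $i$ with $p_i\in\Pi$ has $|\ell_i|\le(m+1)d^2\le d^4$.

Second, the remaining sampled points satisfy $\inn{w,h_ip_i}>0$. So the point $\hat w$ of least norm in the convex hull of these vectors $h_ip_i$ is nonzero and has positive inner product with each of them. It is also the point of least norm in the affine hull of at most $m+1$ of them. The helper names these points and their signs, and the learner computes $\hat w$. If there are no remaining points, take $\hat w=0$.

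Call $i$ \emph{bad} if $p_i\notin\Pi$ and $\sign\inn{\hat w,p_i}\ne h_i$. No sampled index is bad. There are $e^{O(d\log d)}$ possible messages. For each fixed message, the sample points it does not name are independent of the bad set it defines. By a union bound, the bad set has mass at most $d^{-12}$, except with probability $e^{-\Omega(d^2)}$.

The learner asks whether $p_\iota\in\Pi$. If so, the parties run Lemma \ref{lem:range}. If not, the learner asks for $\sign\inn{\hat w,p_\iota}$. The resulting state satisfies (S1) unless more than a $\delta$ fraction of it is bad, and this has probability $O(d^{-12})$.
\end{proof}

The next lemma produces the subspace. Suppose that $w$ is small on a sample, apart from a known set $G$ and an unknown set $J$ of small spectral weight. There may be exponentially many candidates for $J$. Nevertheless, one subspace serves all of them, so the helper does not have to describe $J$. The bound on the distance does not depend on $\norm w$.

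\begin{lemma}[Decoding]\label{lem:decode}
Let $\xh_1,\dots,\xh_T\in\R^r$ be unit vectors, and write $M_J=\frac rT\sum_{j\in J}\xh_j\xh_j^T$ for $J\subseteq[T]$. Suppose we are given $G\subseteq[T]$ and integers $m,b$ such that
\[
M_{[T]}\succeq\tfrac14\Id,\qquad\lambda_{m+1}(M_G)\le\tfrac1{16}.
\]
Call $J$ \emph{admissible} if $|J|\le b$ and $\norm{M_J}\le\frac1{16(m+1)}$. In time $(T+1)^b\poly(T,r)$ one can compute a subspace $U$ of dimension at most $m$ with the following property. If $J$ is admissible and $|\inn{w,\xh_j}|\le1$ for all $j\notin G\cup J$, then
\[
\dist(w,U)\le(2m+1)\sqrt{8r}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the span of the top $m$ eigenvectors of $M_G$. For admissible $J$, let
\[
\mathcal E_J=\{v:v^TM_{[T]\setminus(G\cup J)}v\le r\},\qquad \mathcal K_J=\ker M_{[T]\setminus(G\cup J)}\subseteq\mathcal E_J.
\]
Any $w$ as in the statement lies in $\mathcal E=\bigcup_J\mathcal E_J$.

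Let $V_0$ be the span of the projections onto $V$ of all the $\mathcal K_J$. Choose $u_1,\dots,u_a\in\bigcup_J\mathcal K_J$ whose projections form a basis of $V_0$. Let $P$ be the orthogonal projection onto $V\cap V_0^\perp$. Since $P$ vanishes on every $\mathcal K_J$, the set $P\mathcal E$ is compact.

Choose $u_{a+1},\dots,u_{m'}\in\mathcal E$, with $m'\le m$, such that every point of $P\mathcal E$ is a combination of $Pu_{a+1},\dots,Pu_{m'}$ with coefficients in $[-2,2]$. Such an approximate barycentric spanner exists for every compact set. It can be found with a number of linear optimizations over the set that is polynomial in the dimension \cite{AK08}. Here, one optimization amounts to enumerating the admissible $J$ and optimizing over each ellipsoid in closed form. Let $U=\mathrm{span}(u_1,\dots,u_{m'})$.

Given $w\in\mathcal E$, we can choose coefficients $c_i$, with $|c_i|\le2$ for $i>a$, such that $v=w-\sum_ic_iu_i$ is orthogonal to $V$. Let $J^*$ be the union of the at most $m+1$ admissible sets associated with $w,u_1,\dots,u_{m'}$, and let $M=M_{[T]\setminus(G\cup J^*)}$. In the seminorm defined by $M$, the vectors $u_1,\dots,u_a$ have length zero, while $w$ and the other $u_i$ have length at most $\sqrt r$. Therefore
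\[
(2m+1)^2r\ \ge\ v^TMv\ \ge\ v^T\bigl(M_{[T]}-M_G-M_{J^*}\bigr)v\ \ge\ \bigl(\tfrac14-\tfrac1{16}-\tfrac1{16}\bigr)\norm v^2=\tfrac18\norm v^2.\qedhere
\]
\end{proof}

Finally, we show that a set has small spectral weight outside a small core, unless a linear form singles out part of it.

\begin{definition}[Visible Sets]
Given a state $\mu$ and unit vectors $\xh_i\in\R^r$, a set $H\subseteq[N]$ is \emph{$(\alpha,n_0)$-visible} if there are an integer $n\ge n_0$ and a vector $v$ with $\norm v^2\le n$ such that
\[
\mu\bigl(H\cap\{|\inn{v,\xh}|\ge1\}\bigr)\ge\frac{\alpha n}{160\,r\log d}.
\]
\end{definition}

\begin{lemma}[Small Cores]\label{lem:core}
Let $n_0\ge1$ and $\alpha n_0\ge1/64$. If $H$ is not $(\alpha,n_0)$-visible, then there is a function $c$ with $0\le c\le\ind_H$ such that
\[
\ex_\mu c\le\alpha n_0/r\qquad\text{and}\qquad r\,\ex_\mu\bigl[(\ind_H-c)\,\xh\xh^T\bigr]\preceq\alpha\,\Id.
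\]
\end{lemma}

\begin{proof}
Minimize $\ex_\mu c$ over $0\le c\le\ind_H$ subject to the matrix constraint. That constraint is strict at $c=\ind_H$, so by Lagrangian duality the minimum equals
\[
\sup_{Y\succeq0}\ \ex_\mu\bigl[\ind_H\min(1,\xh^TY\xh)\bigr]-\frac\alpha r\tr Y.
\]
Fix $Y$ and $\rho\in(0,1]$, and draw $v\sim\Nor(0,4Y/\rho)$. If $\xh^TY\xh\ge\rho$, then $|\inn{v,\xh}|\ge1$ with probability at least $0.6$. Also $\norm v^2\le40\tr Y/\rho$ with probability at least $0.9$. So some $v$ obeying this norm bound has $|\inn{v,\xh}|\ge1$ on at least half of the mass of $H\cap\{\xh^TY\xh\ge\rho\}$. Since $H$ is not visible,
\[
\mu\bigl(H\cap\{\xh^TY\xh\ge\rho\}\bigr)\le\frac{2\alpha\,(2n_0+40\tr Y/\rho)}{160\,r\log d}.
\]
Integrating over $\rho\in[d^{-2},1]$ gives
\[
\ex_\mu\bigl[\ind_H\min(1,\xh^TY\xh)\bigr]\le d^{-2}+\frac{\alpha n_0}{40\,r\log d}+\frac\alpha r\tr Y\le\frac{\alpha n_0}r+\frac\alpha r\tr Y.\qedhere
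\]
\end{proof}

\section{Agnostic Learners for Halfspaces}

We can now state and prove the main result.

\begin{theorem}[Subexponential Agnostic Learner over $\R^d$]\label{thm:main}
Fix an integer $k\ge1$ and $\gamma\in(0,1)$. For all $\eps,\tau\in(0,1)$, the class $\C_k$ can be learned in the sense of Definition \ref{def:learning} up to error $(1+\gamma)\opt+\eps$ with failure probability $\tau$. The number of samples, the running time, and the time to evaluate the hypothesis are all at most
\[
2^{\Ot(d^{64/65})}\cdot\poly\bigl(1/\eps,\log(1/\tau)\bigr).
\]
\end{theorem}

Taking $\gamma=\eps$ gives error $\opt+2\eps$ for every fixed $\eps$. The main step of the proof is the following proposition.

\begin{proposition}[Every State Can Be Solved]\label{prop:solve}
There is a protocol that, for any point set, halfspace and initial state, ends in a solved state and has expected cost $\Ot(d^{64/65})$.
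\end{proposition}

\begin{proof}
Let $K=d^{1/65}$, and set
\[
q=K^{-8},\qquad(\alpha_1,n_1)=\Bigl(\frac1{64},K^7\Bigr),\qquad(\alpha_2,n_2)=\Bigl(\frac1{64K^7},K^{56}\Bigr).
\]
Both pairs satisfy $\alpha_jn_j^{1/7}=K/64$. Let $C$ be a large absolute constant.

The protocol runs in phases until one of them ends in a solved state. A phase begins with the Forster step of Proposition \ref{prop:forster}. Let $\mu$ be the resulting state. The helper scales $w$ so that
\[
\mu(|\ell|>1)\le q\le\mu(|\ell|\ge1),
\]
and sets $H=\{|\ell|>1\}$. Let $p$ be the probability, from this point, that the phase ends in a solved state. We show that the phase has expected cost at most $\Ot(d/K)\cdot p$. The helper announces which of two cases holds.

\paragraph{Case 1: $H$ is $(\alpha_j,n_j)$-visible for some $j\in\{1,2\}$.}
Let $n$ and $v$ witness this. Note that $n\le\poly(d)$. The helper sends $n$, and the parties run Lemma \ref{lem:flag}. If no flag is raised, the phase ends.

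If the flag is raised, the learner draws a public sample of size $T=\lceil Cd\log d\rceil$ from $\mu$, the state before flagging. Let $G$ be the set of all sample points in $H$. By matrix Chernoff and Markov's inequality, with probability at least $1/2$ we have $M_{[T]}\succeq\Id/4$ and $|G|\le10qT$. If this fails, the phase ends. Otherwise the helper lists $G$, at cost $\Ot(qd)$.

Since $\tr M_G\le10qd$, Lemma \ref{lem:decode} applies with $m=\lceil160qd\rceil$, $b=0$ and $J=\emptyset$. It yields a subspace within distance $d^2$ of $w$, and the parties run Lemma \ref{lem:subspace}.

Let $E=H\cap\{|\inn{v,\xh}|\ge1\}$. The sample is independent of $\iota$, and $|\ell|\ge1$ on $E$. Therefore
\[
p\ge\tfrac12\bigl(\mu(E)-d^{-10}\bigr)-d^{-10}=\Omega\Bigl(\frac{\alpha_jn}{r\log d}\Bigr).
\]
The expected cost is $\Ot\bigl(n^{6/7}+\frac nr(qd+d^{6/7})\bigr)$. Its ratio to $p$ is
\[
\Ot\Bigl(\frac r{\alpha_jn^{1/7}}+\frac{qd+d^{6/7}}{\alpha_j}\Bigr)=\Ot\Bigl(\frac dK+d^{6/7}K^7\Bigr)=\Ot\Bigl(\frac dK\Bigr).
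\]

\paragraph{Case 2: $H$ is visible for neither pair.}
Let $c_1,c_2$ be the functions from Lemma \ref{lem:core}, and let $m=\lfloor K^7\rfloor$. Using $c_1$, the matrix $\bar M=r\,\ex_\mu[\ind_H\xh\xh^T]$ is at most $\alpha_1\Id$ plus a positive semidefinite matrix of trace at most $\alpha_1n_1$. Hence $\lambda_{m+1}(\bar M)\le2\alpha_1=1/32$.

The learner draws a public sample of size $T=\lceil Cr\log d/\alpha_2\rceil$ from $\mu$. The helper puts each sample point into $G$ independently, with probability given by $c_2$. Let $J$ consist of the other sample points in $H$. With probability at least $1/2$, all of the following hold.
\begin{itemize}
\item $M_{[T]}\succeq\Id/4$ and $\norm{M_J}\le2\alpha_2\le\frac1{16(m+1)}$. This follows from matrix Chernoff, as each summand has norm at most $\alpha_2/(C\log d)$.
\item $\lambda_{m+1}(M_G)\le1/16$. This follows from $\ex M_G\preceq\bar M$ and matrix Chernoff on the orthogonal complement of the top $m$ eigenvectors of $\bar M$.
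\item $|G|\le10T\alpha_2n_2/r=\Ot(K^{56})$ and $|J|\le b:=\lceil10qT\rceil=\Ot(d/K)$. This follows from Markov's inequality.
\end{itemize}
If they do not all hold, the phase ends. Otherwise the helper lists only $G$. The learner applies Lemma \ref{lem:decode}, which takes time $2^{\Ot(d/K)}$ and needs no further hints. This gives a subspace of dimension at most $m$ within distance $d^2$ of $w$, and the parties run Lemma \ref{lem:subspace}.

Here $p\ge q/2-d^{-10}$, and the expected cost is $\Ot(K^{56}+d^{6/7})$. The ratio is
\[
\Ot\bigl(K^{64}+d^{6/7}K^8\bigr)=\Ot(d/K),
\]
since $\frac67+\frac8{65}<\frac{64}{65}$.

\paragraph{Total cost.}
In both cases $p=\Omega(K^7/(d\log d))$. So the protocol terminates almost surely, and the cost of the Forster step is also at most $\Ot(d/K)\cdot p$. Summing over phases, the total expected cost is at most
\[
\Ot(d/K)\sum_j\pr[\text{phase $j$ is the last}]=\Ot(d/K).\qedhere
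\]
\end{proof}

We now remove the helper. The result is a random feature, computed without labels, that detects every labeling correlated with $\C_k$.

\begin{lemma}[Random Features]\label{lem:features}
For every fixed $k$ and $\gamma'\in(0,1)$ there is $\beta=2^{-\Ot(d^{64/65})}$ and a randomized algorithm with the following guarantee. Given $x_1,\dots,x_N$, it runs in time $\poly(N)/\beta$ and outputs $\phi\in[-1,1]^N$. If $y\in\{\pm1\}^N$ satisfies $\frac1N\sum_iy_if(x_i)\ge\gamma'$ for some $f\in\C_k$, then
\[
\ex\inn{\phi,y}^2\ge\beta N^2.
\]
\end{lemma}

\begin{proof}
Let $f=G(h^{(1)},\dots,h^{(k)})$ and $\delta=\gamma'/(12k)$. Start from the uniform state and run Proposition \ref{prop:solve} for each of the $k$ halfspaces in turn. Let $\Gamma=\Ot(d^{64/65})$ bound the total expected cost, and let $\mu$ be the final state.

\emph{From solved states to a polynomial.} When the $j$th run ends, the helper says whether (S1) or (S2) holds. Under (S1), the learner sets $\zeta^{(j)}_i=e_1$. Under (S2), it lets $\zeta_i^{(j)}$ be the unit vector along $M^{-1/2}\xh_i$, where $M$ is the second moment matrix of $\xh$ in the current state. Outside the support it sets $\zeta_i^{(j)}=0$.

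By Markov's inequality, $\norm{M^{-1/2}\xh}^2\le d/\delta$ outside a set of mass $\delta$. So in either case there is a unit vector $v_j$, namely $\pm e_1$ or the one along $M^{1/2}w$, such that
\[
h_i^{(j)}\inn{v_j,\zeta_i^{(j)}}\ge\kappa:=\delta^{5/2}/\sqrt d
\]
outside a set of mass $2\delta$. This set has expected mass at most $2\delta$ under $\mu$ as well.

By Jackson's theorem, there is a polynomial $\pi:[-1,1]\to[-1,1]$ of degree $O(\sqrt d)$ with $|\pi(a)-\sign a|\le\delta$ for $|a|\ge\kappa$. Being bounded, it has coefficients of size $2^{O(\sqrt d)}$. Extend $G$ multilinearly and put
\[
P_i=G\bigl(\pi(\inn{v_1,\zeta_i^{(1)}}),\dots,\pi(\inn{v_k,\zeta_i^{(k)}})\bigr)\in[-1,1].
\]
Then $\ex\,\ex_\mu|P-f|\le5k\delta$. As a polynomial in the coordinates of the $\zeta^{(j)}$, $P$ has degree $O(\sqrt d)$, and its absolute coefficients sum to $2^{\Ot(\sqrt d)}$.

\emph{The final state has bounded density.} By the chain rule, the expected divergence of $\mu$ from the uniform distribution is at most the expected cost of the questions, hence at most $\Gamma$. Let $R=e^{(\Gamma+1)/\delta}$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. So by Markov's inequality, $\ex\,\mu\{i:N\mu(i)>R\}\le\delta$. It follows that
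\[
X=\frac1N\sum_i\min(N\mu(i),R)\,y_iP_i\quad\text{satisfies}\quad\ex X\ge\gamma'-5k\delta-\delta\ge\gamma'/2.
\]
Let $\mathcal A$ be the event that $X\ge\gamma'/4$ and that the protocol makes at most $8\Gamma/\gamma'$ moves. Since $X\le1$, it has probability at least $\gamma'/4-\gamma'/8=\gamma'/8$.

\emph{The algorithm.} Draw $\iota$ uniformly and simulate the learner, drawing every hint from its reference distribution. Output $\phi=0$ if the simulation exceeds $8\Gamma/\gamma'$ moves, exceeds the time allowed for a move, or reaches an undefined step. Otherwise, choose a uniformly random monomial of at most the above degree in the coordinates of the $\zeta^{(j)}$. With $\omega_i\in[-1,1]$ denoting its value at index $i$, output
\[
\phi_i=\min\bigl(N\mu(i)/R,\,1\bigr)\cdot\omega_i.
\]

Given the past transcript, the answer to a question has the same law in the real and simulated runs. By the chain rule, the divergence of the real transcript from the simulated one is therefore at most the expected cost of the hints, hence at most $\Gamma$. By data processing, $\mathcal A$ has probability at least $e^{-8(\Gamma+1)/\gamma'}$ in the simulation. On $\mathcal A$, one of the $2^{\Ot(\sqrt d)}$ monomials gives $|\inn{\phi,y}|\ge2^{-\Ot(\sqrt d)}N/R$. This proves the lemma.
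\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:boost}, it suffices to give a weak learner for any distribution $D'$ on which some $f\in\C_k$ has $\ex_{D'}[yf(x)]\ge\gamma/2$.

Apply Lemma \ref{lem:features} with $\gamma'=\gamma/4$ to $N=\lceil4/\beta+32/\gamma^2\rceil$ independent examples from $D'$. Present the points to the algorithm in a random order, so that the triples $(x_i,y_i,\phi_i)$ are exchangeable. By Chebyshev's inequality, the labels have correlation at least $\gamma'$ with $f$ with probability at least $1/2$. Hence $\ex\inn{\phi,y}^2\ge\beta N^2/2$. The diagonal terms of this square contribute at most $N$, so
\[
\ex[y_1\phi_1\,y_2\phi_2]\ge\beta/4.
\]

The weak learner stores examples $2,\dots,N$ and all random choices. Its hypothesis is $g(x)=\phi_1\phi_2y_2\in[-1,1]$, where $\phi$ is computed on the points $x,x_2,\dots,x_N$. The correlation $\ex_{D'}[y\,g(x)]$ is at most $1$ and has mean at least $\beta/4$. It is therefore at least $\beta/8$ with probability at least $\beta/8$. Evaluating $g$ takes time $2^{\Ot(d^{64/65})}$, as required.
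\end{proof}

\appendix
\section{Technical Lemmas}\label{app:technical}

We use the following form of the algorithmic Forster transform.

\begin{theorem}[{\cite{DTK23}; see also \cite[Theorem 8]{APS26}}]\label{thm:dtk}
Given a finite multiset $X\subseteq\R^d\setminus\{0\}$, a randomized algorithm using $\poly(|X|,d)$ arithmetic operations finds, with high probability, a subspace $V$ of dimension $r\ge1$ and an invertible linear map $A:V\to V$ with the following properties. First, $|X\cap V|\ge\frac rd|X|$. Second, the second moment matrix of $Ax/\norm{Ax}$, for $x$ uniform in $X\cap V$, has all its eigenvalues on $V$ in $[\frac1{2r},\frac3{2r}]$.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:forster}]
Let $X$ contain $\lfloor Nd^3\mu(i)\rfloor$ copies of $x_i$. The corresponding distribution on indices is within $d^{-3}$ of $\mu$ in total variation. Theorem \ref{thm:dtk} gives a class $\{i:x_i\in V\}$ of $\mu$-mass at least $1/(2d)$. Conditioned on this class, the two distributions differ by $O(d^{-2})$. So \eqref{eq:forster} holds there for $\xh_i=Ax_i/\norm{Ax_i}$. These vectors form a presentation, because linear isomorphisms and positive rescalings preserve halfspaces.

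Remove this class and repeat with the conditional distribution on the remaining indices. After at most $N$ repetitions, the support is partitioned. The result can be verified, so the construction is repeated if it fails. The learner then asks which class contains $\iota$. The number of that class has mean at most $2d$, and hence entropy $O(\log d)$.
\end{proof}

The last ingredient is a form of agnostic boosting \cite{KK09,Fel10}. We include its short proof.

\begin{proposition}[Boosting]\label{prop:boost}
Let $\gamma\in(0,1)$. Suppose a procedure has the following guarantee for every distribution $D'$ on which some $f\in\C$ has $\ex_{D'}[yf(x)]\ge\gamma/2$. With probability at least $\beta$, it outputs $g:\R^d\to[-1,1]$ with $\ex_{D'}[y\,g(x)]\ge\beta$. Then $\C$ can be learned up to error $(1+\gamma)\opt+\eps$, with overhead $\poly(1/\beta,1/\eps,\log(1/\tau))$.
\end{proposition}

\begin{proof}
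Fix $f\in\C$ with error $e^*\le\opt+\eps$. We maintain a function $F$, initially zero, and the potential $\Phi=\ex_D\Psi(yF(x))$. Here $\Psi(a)=1-a$ for $a\le0$ and $\Psi(a)=e^{-a}$ for $a>0$. Define the weights
\[
W=-\Psi'(yF(x))=\min\bigl(1,e^{-yF(x)}\bigr).
\]

Suppose $\sign F$ has error $e>(1+\gamma)e^*+\eps$. Since $W=1$ on its mistakes, $g=-\sign F$ satisfies $\ex[Wyg]=2e-\ex W$. If this is less than $\eps$, then $\ex W\ge2(1+\gamma)e^*+\eps$, and so
\[
\ex[Wyf]\ge\ex W-2e^*\ge\tfrac\gamma2\,\ex W.
\]
The procedure then applies to $D'\propto W\cdot D$, which we can sample by rejection with acceptance rate at least $\eps$. With probability at least $\beta$, it returns $g$ with $\ex[Wyg]\ge\eps\beta$.

Let $\xi=\eps\beta/2$. In each round, take as candidates $-\sign F$ and the outputs of repeated runs of the procedure, abandoning runs in which sampling takes too long. Estimate each $\ex[Wyg]$ to within $\xi/2$ on fresh examples, and add $\xi g$ to $F$ for the best candidate $g$.

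As long as $e>(1+\gamma)e^*+\eps$, with high probability the chosen $g$ has $\ex[Wyg]\ge\xi$. Since $\Psi'$ is $1$-Lipschitz, $\Phi$ then decreases by at least $\xi^2/2$. The potential starts at $1$ and is nonnegative, so one of the first $O(\xi^{-2})$ iterates has error at most $(1+\gamma)e^*+\eps$. Select the best iterate on a fresh sample and rescale $\eps$ by a constant. The failure probability is at most $\tau$ after logarithmically many repetitions in each round.
\end{proof}

\end{document}
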